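# Sharp Approximation Rates of Shallow DeepONets for Singularly Perturbed Problems in One and Two Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a DeepONet whose trunk net has one hidden layer of $W$ ReLU neurons can approximate the solution operator of a convection-diffusion problem with small diffusion $\varepsilon$ and Gaussian right-hand side. In one dimension we determine the best possible error, up to constants, in terms of $W$, $\varepsilon$ and the numbers of sensors and basis functions. This sharpens a theorem of Du, Huang and Li. Our main result concerns the unit square with constant coefficients. There the optimal rate in the width is still $W^{-2}$, uniformly in $\varepsilon$ and without logarithmic loss, although the solutions have boundary layers, an interior layer and corner singularities. On the cube in dimension $d\ge3$ we obtain every rate $W^{-a}$ with $a<(d+2)/(2d-2)$.

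## 1. Introduction

When convection dominates diffusion, the solution of a boundary value problem changes rapidly in thin layers. An approximation method is then useful only if its error bounds survive as the diffusion tends to zero. For mesh-based methods this theory is well developed; see Roos, Stynes and Tobiska [16].

Analogous bounds for neural networks are more recent. For reaction-diffusion problems on an interval with analytic data, Opschoor, Schwab and Xenophontos [13] proved robust exponential rates for networks of growing depth. Rohner, Schwab and Xenophontos [15] obtained robust algebraic rates, also at fixed depth, for data of finite regularity. A shallow network for singularly perturbed problems is proposed in [18].

Operator networks approximate the whole map from data to solution. DeepONets were introduced by Lu et al. [12], and their error was analysed by Lanthaler, Mishra and Karniadakis [9]. Operator networks adapted to layers are studied in [4, 10]. The work closest to ours is that of Du, Huang and Li [6]. They consider the solution operator $\mathscr G:f\mapsto u$ of

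$$
\mathcal Lu:=-\varepsilon\Delta u+b\cdot\nabla u+cu=f\ \text{ in }\Omega=(0,1)^d,\qquad u=0\ \text{ on }\partial\Omega, \tag{1.1}
$$

for $d=1$ and a Gaussian input of correlation length $l$. With $m=2M+1$ sensors, $p=2K+1$ basis functions and a shallow ReLU trunk of width $W\gtrsim p$, their approximation theorem bounds the root mean square $L^2$ error by a multiple of

$$
p\,W^{-2+\gamma}+e^{-\pi^2l^2K^2}+e^{-\pi^2l^2M^2},\qquad \gamma\in(0,1)\text{ fixed}. \tag{1.2}
$$

They also report experiments for $d=2$, $b=(1,1)$, $c=1$, and leave the theory in that case open.

Their proof does not carry over to the square. It writes a Shishkin-mesh interpolant as a shallow network, whereas finite element hat functions in the plane need two hidden layers [7]. Even then, a mesh with $W$ nodes gives only the order $W^{-1}$. In addition, the usual layer decompositions require compatibility conditions at the corners [11], which a Gaussian input almost surely violates.

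This paper keeps the architecture of [6] and proves three results, all uniform in $\varepsilon\in(0,1]$.

- For $d=1$, we replace (1.2) by matching upper and lower bounds. The upper bound holds in the maximum norm.
- For $d=2$ and constant coefficients, the optimal rate in the width is $W^{-2}$, as in one dimension. This covers the example left open in [6].
- For $d\ge3$ and constant coefficients, every rate $W^{-a}$ with $a<\frac12+\frac{3}{2(d-1)}$ is attained. We do not claim that this exponent is optimal.

For very smooth functions in any dimension, Siegel and Xu [17] obtained the rate $W^{-2}$ up to logarithms. Solutions of (1.1) lack that smoothness even for fixed $\varepsilon$. We use instead the fact that their singularities lie along straight lines. The idea that ridge functions resolve such singularities cheaply is due to Candès [3], and lifting univariate approximation through a ridge expansion is the method of Petrushev [14]. The new steps are a quantitative bound for anisotropic bumps and a decomposition of the solution whose total cost stays bounded as $\varepsilon\to0$. The one-dimensional upper bound uses classical tools [1, 2, 8]. The lower bounds adapt the counting of linear pieces [19] and the spectral argument of [9].

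Section 2 fixes notation and gives a priori estimates. Section 3 states the theorems and reduces them to a statement about single solutions, which Section 4 proves for $d\ge2$. Section 5 lists open questions, and the Appendix (Section 6) contains the proofs of three lemmas.

## 2. Preliminaries

### 2.1. DeepONets

Let $\Sigma_W$ be the set of sums of at most $W$ terms $\pm(\ell(x))_+$ with $\ell$ affine, and let $\Sigma_0=\{0\}$. This class is invariant under affine changes of variables. A *DeepONet of type* $(m,p,W)$ is a map

$$
\mathscr N(f)=\tau_0+\sum_{j=1}^p\mathscr A_j\big(f(x_1),\dots,f(x_m)\big)\,\tau_j .
$$

The sensors $x_i$ lie in $\overline\Omega$. The trunk outputs $\tau_j$ are linear combinations of the constant $1$ and of the same $W$ ReLU neurons. In the lower bounds, the branch $\mathscr A:\mathbb R^m\to\mathbb R^p$ may be any Borel map. In the upper bounds it is linear, and hence a ReLU network with $2p$ hidden neurons.

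Let $\|\cdot\|_*$ be the $L^\infty(\Omega)$ norm if $d=1$ and the $L^2(\Omega)$ norm if $d\ge2$. For $0<a\le2$ put

$$
[v]_a=\sup_{W\ge0}\,(W+1)^a\inf_{g\in\Sigma_W}\|v-g\|_* .
$$

**Lemma 2.1.** *If $v=\sum_iv_i$ converges in $\|\cdot\|_*$, then $[v]_a^{1/(a+1)}\le\sum_i[v_i]_a^{1/(a+1)}$.*

*Proof.* Put $y_i=[v_i]_a^{1/(a+1)}$ and $Y=\sum y_i$. We may assume $y_i>0$ and $Y<\infty$. Give $W_i=\lceil (W+1)y_i/Y\rceil-1$ neurons to $v_i$. Then $\sum W_i<W+1$, and the errors add up to at most $\sum y_i^{a+1}(W_i+1)^{-a}\le Y^{a+1}(W+1)^{-a}$. ∎

### 2.2. Prior Estimates

Throughout, $0<\varepsilon\le1$, and we make the following assumptions.

- If $d=1$, then $b,c\in C^1[0,1]$, $b\ge\alpha>0$, and $\mathscr G$ is well defined with $\|\mathscr G\|_{L^2\to L^2}\le\Lambda$. The last condition is the Lipschitz hypothesis of [6].
- If $d\ge2$, then $b\in(0,\infty)^d$ and $c$ are constant, with $c\ge0$ for $d=2$ and $c>0$ for $d\ge3$. We put $\alpha=\min_ib_i$.

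Constants in $\lesssim$ and $\asymp$ may depend on these data and on $d$, $l$ and $a$. They never depend on $\varepsilon,m,p,W$. We write

$$
\omega_\varepsilon(y)=\frac1{y(1+\varepsilon y)},\qquad \hat v(\xi)=\int v(x)e^{-\mathrm i\xi\cdot x}dx .
$$

The first three bounds below are of Kellogg–Tsan type [8]. Section 6.1 proves the lemma under our assumptions.

**Lemma 2.2.** *Let $d=1$ and $u=\mathscr Gf$. Then $\|u\|_\infty\lesssim\|f\|_{L^2}$, and*

$$
|u^{(j)}(x)|\lesssim\|f\|_{C^{j-1}}\big(1+\varepsilon^{-j}e^{-\alpha(1-x)/\varepsilon}\big),\qquad j=1,2.
$$

*Moreover, $\|\mathscr G(e^{2\pi\mathrm ikx})\|_\infty\lesssim\omega_\varepsilon(|k|+1)$ for $k\in\mathbb Z$.*

For $d\ge2$ we use the method of images. Let $c>0$ and $f(x)=\prod_if_i(x_i)$ with $f_i\in C^\infty(\mathbb R)$. Define $g(x)=\prod_ig_i(x_i)$ and $U\in H^2(\mathbb R^d)$ by

$$
g_i(y)=f_i(y)1_{(0,1)}(y)-e^{b_iy/\varepsilon}f_i(-y)1_{(-1,0)}(y),\qquad
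\hat U=\frac{\hat g}{P},\qquad P(\xi)=\varepsilon|\xi|^2+\mathrm ib\cdot\xi+c .
$$

For $\mathbf j\in\mathbb N_0^d$, let $(\mathcal R_{\mathbf j}x)_i$ equal $j_i+x_i$ for even $j_i$ and $j_i+1-x_i$ for odd $j_i$. Put

$$
w_{\mathbf j}=\exp\Big(-\frac1\varepsilon\sum_ib_i\lfloor j_i/2\rfloor\Big),\qquad \ell_{\mathbf j}(x)=\sum_{i:\ j_i\text{ odd}}b_i(1-x_i).
$$

Fix a Schwartz function $\theta$ with $\theta(y)=e^{-y}$ for $y\ge0$.

**Lemma 2.3.** *With convergence in $H^2(\Omega)$,*

$$
\mathscr Gf=\sum_{\mathbf j\in\mathbb N_0^d}(-1)^{j_1+\dots+j_d}\,w_{\mathbf j}\,\theta(\ell_{\mathbf j}/\varepsilon)\;U\circ\mathcal R_{\mathbf j}. \tag{2.1}
$$

*Proof.* Let $E=e^{b\cdot x/(2\varepsilon)}$. Then $\mathcal L(Ev)=E\mathcal Hv$, where $\mathcal H=-\varepsilon\Delta+c+|b|^2/(4\varepsilon)$. The decaying radial fundamental solution $\Gamma$ of $\mathcal H$ has exponential rate larger than $|b|/(2\varepsilon)$. Hence $E\Gamma$ is integrable, and its Fourier transform is $1/P$. Thus $U=E\tilde U$ with $\tilde U=\Gamma*(g/E)$. Since $g/E$ is odd in each variable, so is $\tilde U$.

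On $\Omega$, the term with index $\mathbf j$ equals $\pm E\,(\tilde U\circ\mathcal R_{\mathbf j})$, and the series converges because $\sum w_{\mathbf j}<\infty$. The operator $\mathcal H$ commutes with $\mathcal R_{\mathbf j}$, and $g=0$ on $\mathcal R_{\mathbf j}\Omega$ for $\mathbf j\ne0$. So the sum solves $\mathcal Lu=f$.

On the face $x_i=1$, the terms with $j_i=2r$ and $j_i=2r+1$ cancel. On $x_i=0$, those with $j_i=2r-1$ and $j_i=2r$ cancel, and those with $j_i=0$ vanish. ∎

Each exponential factor in (2.1) is a single ridge function, including the factor for the outflow corner.

We next localise the jumps of $g$. Fix $\chi\in C_c^\infty(-\frac34,\frac34)$ whose integer translates sum to $1$, and put $g_i^z(y)=\chi(y)g_i(y+z)$. Then

$$
U=\sum_{z\in\{-1,0,1\}^d}U^z(\cdot-z),\qquad \widehat{U^z}=\frac{\widehat{g^z}}{P},\qquad g^z(x)=\prod_ig_i^{z_i}(x_i). \tag{2.2}
$$

On each half-line, $g_i^z(y)=e^{-\vartheta|y|}h(y)$, where $h\in C_c^\infty(-1,1)$ has derivatives bounded uniformly in $\varepsilon$. Here $\vartheta=b_i/\varepsilon$ if $z=0$ and $y<0$, and $\vartheta=0$ otherwise. For $z=-1$, the factor $e^{b_i(y-1)/\varepsilon}$ is absorbed into $h$, because $y\le\frac34$ on the support of $\chi$. Therefore, for every $k\ge0$,

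$$
|\partial^kg_i^z(y)|\lesssim|y|^{-k}\quad(y\ne0),\qquad |\partial^k\widehat{g_i^z}(\xi)|\lesssim(1+|\xi|)^{-1-k}. \tag{2.3}
$$

The second bound follows by integrating $\int_0^\infty y^kh(\pm y)e^{-(\vartheta\pm\mathrm i\xi)y}dy$ by parts $k+1$ times.

## 3. Approximation Error

### 3.1. Error Estimate

In one variable let $e_0=1$, $e_k=\sqrt2\cos2\pi kx$ and $e_{-k}=\sqrt2\sin2\pi kx$ for $k\ge1$. For $k\in\mathbb Z^d$, let $e_k$ be the corresponding tensor product. As in [6, 9], $\mu$ is the centred Gaussian measure whose covariance kernel is the periodisation of $e^{-|x-y|^2/(2l^2)}$. It is the law of

$$
f=\sum_{k\in\mathbb Z^d}\sigma_kX_ke_k,\qquad \sigma_k=(\sqrt{2\pi}\,l)^{d/2}e^{-\pi^2l^2|k|^2},
$$

with independent standard normal $X_k$. Define

$$
\widehat{\mathscr E}(\mathscr N)=\big(\mathbb E_{f\sim\mu}\|\mathscr Gf-\mathscr N(f)\|_{L^2(\Omega)}^2\big)^{1/2},\qquad
\mathcal E_\varepsilon(m,p,W)=\inf_{\mathscr N}\widehat{\mathscr E}(\mathscr N),
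$$

where $m,p,W\ge1$ and the infimum runs over all DeepONets of type $(m,p,W)$.

Enumerate $\mathbb Z^d$ as $k_1,k_2,\dots$ by nondecreasing length, and put

$$
n=\min\{m,p\},\qquad\kappa=|k_{n+1}|\ge1.
$$

Thus $\kappa=\lceil n/2\rceil$ for $d=1$, and $\kappa=\sqrt{n/\pi}+O(1)$ for $d=2$.

**Theorem 3.1.** *For $d=1$,*

$$
\mathcal E_\varepsilon(m,p,W)\asymp W^{-2}+\frac{e^{-\pi^2l^2\kappa^2}}{\kappa(1+\varepsilon\kappa)} .
$$

*The upper bound is attained with the sensors $x_i=i/m$, and it also holds with the $L^\infty$ norm in the definition of $\widehat{\mathscr E}$.*

**Theorem 3.2.** *For $d=2$,*

$$
W^{-2}+\frac{e^{-\pi^2l^2\kappa^2}}{\kappa(1+\varepsilon\kappa)}\ \lesssim\ \mathcal E_\varepsilon(m,p,W)\ \lesssim\ W^{-2}+\kappa^{5/2}e^{-\pi^2l^2\kappa^2}.
$$

**Theorem 3.3.** *For $d\ge3$ and $\frac12\le a<\frac{d+2}{2d-2}$,*

$$
\frac{e^{-\pi^2l^2\kappa^2}}{\kappa(1+\varepsilon\kappa)}\ \lesssim\ \mathcal E_\varepsilon(m,p,W)\ \lesssim\ W^{-a}+\kappa^{(3d-1)/2}e^{-\pi^2l^2\kappa^2}.
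$$

**Remark 3.1.** For fixed $l$, Theorem 3.1 removes the factor $pW^\gamma$ and the condition $W\gtrsim p$ from (1.2). It also improves the spectral terms, since $\kappa=\min\{K,M\}+1$ in that notation. By Jensen's inequality, the maximum-norm version gives the same bound for the expected empirical risk of this network, as defined in [6], for any number of samples and any locations.

**Remark 3.2.** For $d\le2$, the least width that reaches accuracy $\delta\to0$ has order $\delta^{-1/2}$, for every $\varepsilon$. For $d=2$, the least possible value of $\min\{m,p\}$ is $(1+o(1))\ln(1/\delta)/(\pi l^2)$.

### 3.2. Proof of the Upper Bounds

From now on $a=2$ if $d\le2$, and $a$ is as in Theorem 3.3 if $d\ge3$.

**Proposition 3.4.** *There is $M$ such that $[\mathscr Ge_k]_a\lesssim(1+|k|)^M$ for all $k\in\mathbb Z^d$. If $d\le2$, there is also a closed cube $B\subset\Omega$ such that $\|\partial_1^2\mathscr Ge_k\|_{L^\infty(B)}\le C_k$. Neither $B$ nor $C_k$ depends on $\varepsilon$.*

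*Proof for $d=1$.* Lemma 2.2 gives the second claim with $B=[\frac18,\frac58]$. It also shows that $u=\mathscr Ge_k$ satisfies $|u''|\lesssim(1+|k|)\Psi^2$, where $\Psi=1+\varepsilon^{-1}e^{-\alpha(1-x)/(2\varepsilon)}$.

Following [1, 2], divide $[0,1]$ into $W$ cells on which $\Psi$ has equal integrals. These integrals are at most $(1+2/\alpha)/W$. Since $\Psi$ increases, for $x$ in a cell with left endpoint $x_0$,

$$
\int_{x_0}^x(x-y)\Psi(y)^2dy\le\int_{x_0}^x\Psi(y)\int_y^x\Psi\ dy=\frac12\Big(\int_{x_0}^x\Psi\Big)^2\lesssim W^{-2}.
$$

By Taylor's formula, the piecewise linear interpolant of $u$ has error $\lesssim(1+|k|)W^{-2}$. It lies in $\Sigma_W$ because $u(0)=0$. The case $W=0$ follows from $\|u\|_\infty\lesssim1$. ∎

The case $d\ge2$ is proved in Section 4. We now construct the DeepONet.

*Sensors and branch.* We define a projection $\Pi f=\sum_{j\le n'}\beta_j(f)e_{k_j}$ onto the span of the first $n'\le n$ basis functions. The coefficients $\beta_j$ will be linear in the sensor values, with $|\beta_j(f)|\lesssim n'\|f\|_\infty$.

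For $d=1$, take $n'=2\kappa-1$ and $\beta_j(f)=\frac1m\sum_{i=1}^mf(i/m)e_{k_j}(i/m)$. Since $n'\le m$, the map $\Pi$ reproduces all frequencies below $\kappa$.

If $|k|=\kappa+r$ with $r\ge0$, then $\Pi e^{2\pi\mathrm ikx}$ is either zero or equal to $e^{2\pi\mathrm ik'x}$ with $|k'|\ge m-|k|\ge\kappa-1-r$. In the latter case $\kappa\le(1+r)(|k'|+1)$. Lemma 2.2 therefore gives $\|\mathscr G(e_k-\Pi e_k)\|_\infty\lesssim(1+r)^2\omega_\varepsilon(\kappa)$. By Minkowski's inequality,

$$
\big(\mathbb E\|\mathscr G(f-\Pi f)\|_*^2\big)^{1/2}\lesssim\omega_\varepsilon(\kappa)\sum_{r\ge0}(1+r)^2e^{-\pi^2l^2(\kappa+r)^2}\lesssim\omega_\varepsilon(\kappa)e^{-\pi^2l^2\kappa^2}. \tag{3.1}
$$

For $d\ge2$, take $n'=n$. Let $\Pi$ be interpolation at points $x_1,\dots,x_n\in\overline\Omega$ that maximise $|\det(e_{k_j}(x_i))|$. By Cramer's rule the Lagrange functions are bounded by $1$, so $\|\Pi f\|_\infty\le n\|f\|_\infty$.

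The maximum principle with the barrier $x_1/b_1$ gives $\|\mathscr Gv\|_\infty\le\|v\|_\infty/b_1$. Also $n\lesssim\kappa^d$, and the sphere $|k|^2=r$ contains $O(r^{(d-1)/2})$ lattice points. Hence

$$
\mathbb E\|\mathscr G(f-\Pi f)\|_*^2\lesssim n^2\sum_{|k|\ge\kappa}\sigma_k^2\lesssim\kappa^{3d-1}e^{-2\pi^2l^2\kappa^2}. \tag{3.2}
$$

*Trunk.* Put $W_j=\lfloor W/(2j^2)\rfloor$, so that $\sum_jW_j\le W$. Proposition 3.4 provides $\tau_j\in\Sigma_{W_j}$ with

$$
\|\mathscr Ge_{k_j}-\tau_j\|_*\lesssim j^{M+4}W^{-a}.
$$

Set $\mathscr N(f)=\sum_{j\le n'}\beta_j(f)\tau_j$. We have $(\mathbb E\beta_j(f)^2)^{1/2}\lesssim\sigma_{k_j}+n'\sum_{i>n'}\sigma_{k_i}$, and $\sigma_{k_j}$ decays faster than every power of $j$. Therefore

$$
\big(\mathbb E\|\mathscr G\Pi f-\mathscr N(f)\|_*^2\big)^{1/2}\lesssim W^{-a}\sum_{j\ge1}j^{M+6}\sigma_{k_j}\lesssim W^{-a}.
$$

Adding (3.1) or (3.2) gives the three upper bounds. ∎

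### 3.3. Proof of the Lower Bounds

Fix a DeepONet $\mathscr N$ of type $(m,p,W)$. In this subsection $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2(\Omega)$.

*Sensors and basis functions.* Consider $g=\sum_{j\le n+1}\zeta_j\sigma_{k_j}e_{k_j}$ with a unit vector $\zeta\in\mathbb R^{n+1}$. We may impose $n$ homogeneous linear conditions on $\zeta$. If $n=m$, we require $g$ to vanish at the sensors. Otherwise we require $\mathscr Gg\perp\tau_1,\dots,\tau_p$.

The variable $X=\sum_j\zeta_jX_{k_j}$ is standard normal and independent of $f^\perp=f-Xg$. In both cases $(\mathscr N(f),\mathscr Gg)$ is a function of $f^\perp$. So $(\mathscr Gf-\mathscr N(f),\mathscr Gg)$ equals $X\|\mathscr Gg\|^2$ plus a function of $f^\perp$. It follows that $\widehat{\mathscr E}(\mathscr N)\ge\|\mathscr Gg\|$.

A univariate trigonometric polynomial of degree at most $\kappa$ has squared maximum at most $2\kappa+1$ times its squared $L^2$ norm. Hence the points within distance $1/(4d(2\kappa+1))$ of $\partial\Omega$ carry at most half of $\|g\|^2$. Choose $v\in C_c^\infty(\Omega)$ equal to $1$ at all other points, with $v\ge0$ and $|\nabla^jv|\lesssim\kappa^j$ for $j\le2$. Since $\|\nabla^jg\|\lesssim\kappa^j\|g\|$,

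$$
\tfrac12\|g\|^2\le(g,vg)=(\mathscr Gg,\mathcal L^*(vg))\lesssim(\varepsilon\kappa^2+\kappa)\|\mathscr Gg\|\,\|g\|.
$$

Finally $\|g\|\ge\sigma_{k_{n+1}}$, so $\widehat{\mathscr E}(\mathscr N)\gtrsim\omega_\varepsilon(\kappa)e^{-\pi^2l^2\kappa^2}$.

*Width, for $d\le2$.* Let $\mathcal V$ be the span of $1$ and the hidden neurons. Then

$$
\widehat{\mathscr E}(\mathscr N)^2\ge\mathbb E\operatorname{dist}_{L^2}(\mathscr Gf,\mathcal V)^2=\sum_k\sigma_k^2\operatorname{dist}_{L^2}(\mathscr Ge_k,\mathcal V)^2. \tag{3.3}
$$

Let $\delta_h$ be the centred second difference with step $h$ in the first variable. We claim that there are a fixed $k$ and a fixed cube $B'$ in the interior of $B$ such that $u=\mathscr Ge_k$ satisfies

$$
\|\delta_hu\|_{L^\infty(B')}\le C_1h^2,\qquad\|\delta_hu\|_{L^1(B')}\ge c_1h^2\qquad(0<h\le h_0), \tag{3.4}
$$

with positive constants independent of $\varepsilon$. The first inequality follows from Proposition 3.4.

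For $d=2$, take $k=(1,0)$ and a test function $v$ supported in $B'$ with $(e_k,v)\ne0$. The second inequality follows from

$$
(\delta_hu,\mathcal L^*v)=(\delta_he_k,v)=-4\sin^2(\pi h)\,(e_k,v).
$$

For $d=1$, take $B'=[\frac14,\frac12]$ and $e_k=\sqrt2\sin2\pi rx$ with $r\in4\mathbb N$. Put $A=u'(\frac14)$. Integration by parts gives

$$
\frac14=\int_{B'}e_k^2=\int_{B'}(u'-A)(\varepsilon e_k'+be_k)+\int_{B'}(Ab+cu)e_k .
$$

By Lemma 2.2, $\|Ab+cu\|_{C^1(B')}$ is bounded independently of $r$, so the last integral is $O(1/r)$. Fixing $r$ large, we find $y\in B'$ with $|u'(y)-A|\gtrsim1$. Since $\int_{1/4}^y\delta_hu=h^2(u'(y)-A)+O(h^3)$, the claim follows.

Now let $v\in\mathcal V$. On each line parallel to the first axis, $v$ is piecewise linear with at most $W$ knots. So $\delta_hv=0$ on $B'$ outside a set of measure at most $2Wh$, and (3.4) gives

$$
4\|u-v\|_{L^1(\Omega)}\ge c_1h^2-2C_1Wh^3 .
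$$

Taking $h=\min\{h_0,c_1/(4C_1)\}/W$ and using (3.3), we obtain $\widehat{\mathscr E}(\mathscr N)\gtrsim W^{-2}$. ∎

## 4. Trunk Nets in Several Dimensions

We prove Proposition 3.4 for $d\ge2$. We assume $c>0$ until the last step of Section 4.3.

The right-hand side $f=\prod_if_i(x_i)$ enters only through finitely many derivatives of the functions $h$ in Section 2.2, and every construction is linear in each $f_i$. Thus each constant that involves $f$ is at most $C\prod_i\|f_i\|_{C^{M'}(\mathbb R)}$ for a fixed $M'$. For $f=e_k$ this is polynomial in $|k|$. We suppress this dependence and prove $[\mathscr Gf]_a\lesssim1$.

Below, "bounded derivatives" means that the function and each of its derivatives are bounded uniformly in $\varepsilon$ and in all summation indices.

Fix a real, even, smooth function $\psi$ supported in $\frac12\le|y|\le2$, with $\sum_{\lambda\in2^{\mathbb Z}}\psi(y/\lambda)=1$ for $y\neq0$. Put $\psi_\lambda=\psi(\cdot/\lambda)$ for $\lambda=2,4,\dots$, and $\psi_1=1-\sum_{\lambda\ge2}\psi_\lambda$.

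### 4.1. Anisotropic Bumps

The following lemma, proved in Section 6.2, underlies both cases. The domain may be infinitely long in one direction at no cost.

**Lemma 4.1.** *There is $M_0=M_0(d)$ with the following property. Let $R_1,\dots,R_{d-1}\ge1$, $N=\prod_iR_i$ and $\Omega_R=\mathbb R\times\prod_i[-R_i,R_i]$. For $\phi\in C_c^\infty((-1,1)^d)$, $W\ge0$ and $0<a\le2$,*

$$
\inf_{g\in\Sigma_W}\|\phi-g\|_{L^2(\Omega_R)}\lesssim\|\phi\|_{C^{M_0}}\Big(\frac N{W+1}\Big)^a .
$$

**Lemma 4.2.** *Let $\frac12\le a\le2$, let $\phi$ range over a bounded set of Schwartz functions, and let $A$ be a $d\times d$ matrix with $\|A^{-1}\|\lesssim1$. Then, uniformly in $x_0\in\mathbb R^d$ and in the affine function $\ell$,*

$$
[\theta(\ell(x))\,\phi(Ax+x_0)]_a\lesssim\|A\|^{(d-1)(a-1/2)-1/2}.
$$

*Proof.* The function equals $(\phi\otimes\theta)(\tilde Ax+\tilde x_0)$, where $\tilde A$ is $A$ with the extra row $\nabla\ell$. Write $\tilde A=J\operatorname{diag}(\varsigma)O$, with $J:\mathbb R^d\to\mathbb R^{d+1}$ isometric, $O$ orthogonal and $\varsigma_1\ge\dots\ge\varsigma_d$. The matrix $\tilde A^T\tilde A-A^TA$ is positive semidefinite of rank at most one. Interlacing therefore gives

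$$
\varsigma_1\ge\|A\|\ge\varsigma_2,\qquad\varsigma_d\gtrsim1 .
$$

Write $\tilde x_0=Jy_0+y^\perp$ with $y^\perp$ orthogonal to the range of $J$. In the variable $y=\operatorname{diag}(\varsigma)Ox+y_0$, our function is $(\phi\otimes\theta)(Jy+y^\perp)$. It has bounded Schwartz seminorms, because $|Jy+y^\perp|\ge|y|$.

Cut it into pieces with the factors $\prod_i\chi(y_i-z_i)$, $z\in\mathbb Z^d$. If the support of a piece meets the image of $\Omega$, then that image lies in $z+\Omega_R$ with $R_i=1+\sqrt d\,\varsigma_{i+1}\lesssim\varsigma_{i+1}$. By Lemma 4.1 and a change of variables, the value of $[\cdot]_a$ on this piece is at most a constant times

$$
(1+|z|)^{-3d-1}\,\varsigma_1^{-1/2}(\varsigma_2\cdots\varsigma_d)^{a-1/2}.
$$

Lemma 2.1 completes the proof. ∎

### 4.2. Proof of Proposition 3.4 for $d\ge3$

Put $y_0(\xi)=b\cdot\xi$ and $y_i(\xi)=\xi_i$ for $1\le i\le d$. Any $d$ of these linear forms are independent, since all $b_i\ne0$. Split $\widehat{U^z}$ into the pieces

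$$
\widehat{U^z}(\xi)\prod_{i=0}^d\psi_{\nu_i}(y_i(\xi)),\qquad\nu_i\in\{1,2,4,\dots\}.
$$

Consider a nonzero piece, and let $\lambda=\max_i\nu_i=\nu_{i_*}$. Define the matrix $A$ by $\xi'=A^{-T}\xi=(y_i(\xi)/\nu_i)_{i\ne i_*}$. Since $y_{i_*}$ is a linear combination of the other forms, $\max_{i\ne i_*}\nu_i\asymp\lambda$. Therefore

$$
\|A\|\asymp\lambda,\qquad\|A^{-1}\|\lesssim1,\qquad|\det A|\asymp\lambda^{-1}\prod_{i=0}^d\nu_i .
$$

Each $y_i/\nu_i$ is a linear form in $\xi'$ with bounded coefficients. On the support of the piece we have $|P|\gtrsim\nu_0+\varepsilon\lambda^2$, where $c>0$ is used when $\nu_0=1$. All $\xi'$-derivatives of $P$ are $O(\nu_0+\varepsilon\lambda^2)$ there.

By (2.3), the piece is thus $\prod_i\nu_i^{-1}$ times a function of $\xi'$ that has bounded derivatives and is supported in $[-2,2]^d$. Its inverse Fourier transform is $\lambda^{-1}\phi(Ax)$, with $\phi$ in a bounded set of Schwartz functions.

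Insert these pieces into (2.1) and (2.2). By Lemma 4.2, each resulting term satisfies

$$
[\,\cdot\,]_a\lesssim w_{\mathbf j}\,\lambda^{(d-1)(a-1/2)-3/2}.
$$

The exponent is negative because $a<\frac{d+2}{2d-2}$. There are at most $(1+\log_2\lambda)^{d+1}$ pieces for each dyadic $\lambda$, and $\sum_{\mathbf j}w_{\mathbf j}^{1/(a+1)}\lesssim1$. Lemma 2.1 gives $[\mathscr Gf]_a\lesssim1$. ∎

### 4.3. Proof of Proposition 3.4 for $d=2$

For $d=2$ and $a=2$ the exponent above is zero, so the sum over scales diverges. We show that only scales near $1/\varepsilon$ carry the full cost. For the reflected terms the gain comes from the layer factor. For $U$ itself it comes from the reduced transport equation.

**Lemma 4.3.** *Let $(t,s)$ be affine coordinates whose linear part and its inverse are bounded by a constant. Let $\delta,\rho\in(0,1]$, $s',s''\in\mathbb R$, and*

$$
r(s)=\min\{1,\ \rho+|s-s'|,\ \rho+|s-s''|\}.
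$$

*Suppose that a smooth function $F$ satisfies*

$$
|\partial_t^j\partial_s^kF|\le\delta^{-j}(1+|t|/\delta)^{-4}\,\frac{r(s)}\rho\,r(s)^{-k},\qquad j,k\le M_0,
$$

*for all $t$ and all $s$ within distance $1$ of $s(\Omega)$. Then $[F]_2\lesssim\delta^{1/2}\rho^{-3/2}$.*

*Proof.* The function $r$ is $1$-Lipschitz. So there is a Whitney partition of unity $\{\varphi_i(s)\}$ with bounded overlap, where $\varphi_i$ is supported in $|s-s_i|<r_i/2$, $r_i=r(s_i)$, and $|\varphi_i^{(k)}|\lesssim r_i^{-k}$. Keep only the indices whose supports meet $s(\Omega)$.

For $z\in\mathbb Z$ let $F_{iz}=F\varphi_i(s)\chi(t/\delta-z)$. In the variables $(t/\delta-z,(s-s_i)/r_i)$, this is a bump with $C^{M_0}$ norm $\lesssim(1+|z|)^{-4}r_i/\rho$. In these variables $\Omega$ lies in a strip $\Omega_R$ with $R\lesssim1/r_i$. Lemma 4.1 gives

$$
[F_{iz}]_2\lesssim(1+|z|)^{-4}\,\frac{r_i}\rho\,(\delta r_i)^{1/2}r_i^{-2}=(1+|z|)^{-4}\delta^{1/2}\rho^{-1}r_i^{-1/2}.
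$$

Moreover $\sum_ir_i^{-1/6}\lesssim\int r(s)^{-7/6}ds\lesssim\rho^{-1/6}$, where the integral is over an interval of bounded length. Now apply Lemma 2.1. ∎

Call $\Phi\in C^\infty(\mathbb R^2)$ a *profile* if

$$
|\partial_T^j\partial_S^k\Phi(T,S)|\le C_{jkN}(1+|T|)^{-N}(1+|S|)^{-k}\qquad\text{for all }j,k,N,
$$

with constants independent of $\varepsilon$ and of all summation indices. A function with bounded derivatives near $\overline\Omega$ becomes a profile after multiplication by a fixed cutoff. The next lemma therefore applies to such functions with $\lambda=1$.

**Lemma 4.4.** *Let $\Phi$ be a profile and $\lambda\ge1$. Let $(t,s)$ be orthonormal affine coordinates and $\ell$ a nonconstant affine function, with all gradients in a fixed finite set. Then*

$$
[\Phi(\lambda t,\lambda s)]_2\lesssim\lambda,\qquad[\theta(\ell/\varepsilon)\,\Phi(\lambda t,\lambda s)]_2\lesssim\lambda\min\{1,\varepsilon\lambda\}^{1/2}.
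$$

*Proof.* We apply Lemma 4.3 with $\rho=1/\lambda$ and $s'=0$, noting that $r/\rho\ge1$. Unless stated otherwise, $s''=0$. The first bound follows with $\delta=1/\lambda$. For the second, take $\delta=\min\{\varepsilon,1/\lambda\}$.

If $\nabla\ell$ is parallel to $\nabla t$, use the coordinates $(t,s)$ when $\varepsilon\lambda\ge1$, and $(\ell,s)$ when $\varepsilon\lambda<1$.

Otherwise, note that a fixed shear $S\mapsto S+\beta T$ preserves profiles, because $1+|S|\le(1+|\beta T|)(1+|S+\beta T|)$. After such a shear, $\ell$ is a multiple of $s-s''$ for some $s''$. There are two cases.

- If $\varepsilon\lambda\ge1$, use the coordinates $(t,s)$, this $s''$, and the bound $|\partial_s^k\theta(\ell/\varepsilon)|\lesssim(\varepsilon+|s-s''|)^{-k}\le r(s)^{-k}$.
- If $\varepsilon\lambda<1$, use the coordinates $(\ell,t)$, with both marked points at $t=0$. Each derivative in $\ell$ costs $O(1/\varepsilon)$, and $\theta$ supplies the decay in $\ell/\varepsilon$. Taking $k$ derivatives in $t$ costs $O((\rho+|t|)^{-k})$.

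In all cases $\delta^{1/2}\rho^{-3/2}$ is the asserted bound. ∎

Let $v_1=(1,0)$, $v_2=(0,1)$ and $v_3=b/|b|$. Let $(t_i,s_i)$ be orthonormal linear coordinates with $s_i=v_i\cdot x$.

Choose a smooth, even partition of unity $\chi_1+\chi_2+\chi_3=1$ on $\mathbb R^2\setminus\{0\}$, homogeneous of degree $0$. We require that $\chi_i$ vanish in conic neighbourhoods of the lines $v_j\cdot\xi=0$ for $j\ne i$, and that $|v_3\cdot\xi|\le|\xi|/2$ on the support of $\chi_3$. For $V=U^z$ write $V=V_0+\sum_{i,\lambda}V_{i\lambda}$, where

$$
\hat V_0=\psi_1(|\xi|)\hat V,\qquad\hat V_{i\lambda}=\psi_\lambda(|\xi|)\chi_i(\xi)\hat V,\qquad\lambda=2,4,\dots
$$

The next lemma is proved in Section 6.3.

**Lemma 4.5.** *If $\xi\mapsto H(\lambda\xi)$ has bounded derivatives on the support of $\psi(|\xi|)\chi_i(\xi)$, then*

$$
H(-\mathrm i\nabla)V_{i\lambda}=\omega_\varepsilon(\lambda)\,\Phi(\lambda t_i,\lambda s_i)
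$$

*for a profile $\Phi$. If $H$ has bounded derivatives on $|\xi|\le2$, then $H(-\mathrm i\nabla)V_0$ has bounded derivatives on $\mathbb R^2$. All constants stay bounded as $c\downarrow0$.*

**Step 1: the terms $\mathbf j\ne0$ in (2.1).** Suppose that $\mathbf j$ has an odd entry, so that $\ell_{\mathbf j}$ is nonconstant. Lemmas 2.1, 4.4 and 4.5 give

$$
[\theta(\ell_{\mathbf j}/\varepsilon)\,U\circ\mathcal R_{\mathbf j}]_2^{1/3}\lesssim\sum_{\lambda=1,2,4,\dots}\Big(\frac{\min\{1,\varepsilon\lambda\}^{1/2}}{1+\varepsilon\lambda}\Big)^{1/3}\lesssim1 .
$$

If both entries are even, the same lemmas give $[U\circ\mathcal R_{\mathbf j}]_2^{1/3}\lesssim1+\ln(1/\varepsilon)$. The sum of $w_{\mathbf j}^{1/3}$ over these $\mathbf j\ne0$ is $O(e^{-\alpha/(3\varepsilon)})$, which absorbs the logarithm. Hence $[\mathscr Gf-U]_2\lesssim1$.

**Step 2: a transport equation for the term $\mathbf j=0$.** By (2.2), it remains to bound $[V]_2$ for $V=U^z$ on the translated square $\Omega'=\Omega-z$. This square lies in an open quadrant $\mathcal K$ on which $\vartheta=0$ for both factors of $g^z$. Thus $g^z$ agrees on $\mathcal K$ with a function that has bounded derivatives on $\mathbb R^2$.

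Fix a real $\varphi\in C_c^\infty(-\mathcal K)$ with integral $1$, and put $\varphi_\varepsilon=\varepsilon^{-2}\varphi(\cdot/\varepsilon)$. On $\mathcal K$, the convolution $\varphi_\varepsilon*g^z$ uses only values of $g^z$ in $\mathcal K$. So it also agrees there with a function $F$ that has bounded derivatives on $\mathbb R^2$.

Let $\mathcal L_0=b\cdot\nabla+c$, with symbol $P_0=\mathrm ib\cdot\xi+c$. Define

$$
Q(\xi)=P_0-\hat\varphi(\varepsilon\xi)P=(1-\hat\varphi(\varepsilon\xi))P_0-\varepsilon|\xi|^2\hat\varphi(\varepsilon\xi).
$$

Since $P\hat V=\widehat{g^z}$, we obtain

$$
\mathcal L_0V=F+Q(-\mathrm i\nabla)V\qquad\text{in }\Omega'. \tag{4.1}
$$

Because $\hat\varphi$ is Schwartz and $\hat\varphi(0)=1$, the function $Q(\lambda\xi)/(\lambda\min\{1,\varepsilon\lambda\})$ has bounded derivatives on $\frac12\le|\xi|\le2$. Lemma 4.5 therefore gives profiles $\Phi_{i\lambda}$ with

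$$
Q(-\mathrm i\nabla)V_{i\lambda}=\gamma_\lambda\Phi_{i\lambda}(\lambda t_i,\lambda s_i),\qquad\gamma_\lambda=\frac{\min\{1,\varepsilon\lambda\}}{1+\varepsilon\lambda},\qquad\sum_\lambda\gamma_\lambda^{1/3}\lesssim1 .
$$

**Step 3: particular solutions.** We construct $Z_{i\lambda}$ with $\mathcal L_0Z_{i\lambda}=Q(-\mathrm i\nabla)V_{i\lambda}$ and $[Z_{i\lambda}]_2\lesssim\gamma_\lambda$.

For $i=1,2$ we have $|P_0|\gtrsim\lambda$ on the support of $\hat V_{i\lambda}$. Put $Z_{i\lambda}=(Q/P_0)(-\mathrm i\nabla)V_{i\lambda}$. By Lemma 4.5, this is $\gamma_\lambda/\lambda$ times a profile evaluated at $(\lambda t_i,\lambda s_i)$. Lemma 4.4 gives the bound.

For $i=3$, write $(t,s)=(t_3,s_3)$, so that $\mathcal L_0=|b|\partial_s+c$. Define

$$
(\mathcal Iv)(t,s)=\frac1{|b|}\int_0^se^{-c(s-y)/|b|}v(t,y)\,dy,\qquad Z_{3\lambda}=\mathcal I\,Q(-\mathrm i\nabla)V_{3\lambda}.
$$

With $r(s)=\min\{1,\lambda^{-1}+|s|\}$ and $s$ in a bounded range,

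$$
|\partial_t^j\partial_s^kZ_{3\lambda}|\lesssim\gamma_\lambda\lambda^j(1+\lambda|t|)^{-4}r(s)^{1-k}. \tag{4.2}
$$

For $k=0$ this follows from the integral. For $k\ge1$ it follows by induction from the equation for $Z_{3\lambda}$. Lemma 4.3, applied to $\lambda Z_{3\lambda}/\gamma_\lambda$ with $\delta=\rho=1/\lambda$, gives $[Z_{3\lambda}]_2\lesssim\gamma_\lambda$.

Finally, $Z_0=\mathcal I(F+Q(-\mathrm i\nabla)V_0)$ has bounded derivatives on bounded sets. The series $Z=Z_0+\sum Z_{i\lambda}$ converges uniformly on $\overline{\Omega'}$, and $[Z]_2\lesssim1$ by Lemma 2.1.

**Step 4: the homogeneous part.** The function $Y=V-Z$ is continuous on $\overline{\Omega'}$. By (4.1), it satisfies $\mathcal L_0Y=0$ in $\Omega'$ in the sense of distributions.

Since $b_1,b_2>0$, the coordinate $t$ takes its extreme values on $\overline{\Omega'}$ at the upper left and lower right corners. Let $x^*(t)$ be the point with coordinate $t$ on the line through these two corners. By convexity of the square, $Y=\mathcal TY$ on $\Omega'$, where

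$$
(\mathcal Tv)(t,s)=e^{-c(s-s(x^*(t)))/|b|}\,v(x^*(t)).
$$

Put $Y_{i\lambda}=V_{i\lambda}-Z_{i\lambda}$. By Lemma 4.5 and (4.2), on bounded sets,

$$
|\nabla^jY_{i\lambda}|\lesssim\lambda^j(1+\lambda|t_i|)^{-4}.
$$

The direction $(1,-1)$ is parallel to none of the $v_i$. So $t_i(x^*(t))$ is a fixed nonzero multiple of $t-t_i^*$ for some $t_i^*$.

Multiply $\mathcal TY_{i\lambda}$ by a fixed cutoff in $t$ that equals $1$ on $t(\Omega')$. Apply Lemma 4.3 in the coordinates $(t-t_i^*,s)$, with $\delta=1/\lambda$ and $\rho=1$. This yields

$$
[\mathcal TY_{i\lambda}]_2\lesssim\lambda^{-1/2}.
$$

In the same way $[\mathcal T(V_0-Z_0)]_2\lesssim1$. The series for $\mathcal TY$ converges uniformly on $\Omega'$, so Lemma 2.1 gives $[Y]_2\lesssim1$. Together with Steps 1 and 3, this proves $[\mathscr Gf]_2\lesssim1$.

**Step 5: the square $B$.** Choose a closed square $B\subset(0,\frac12)^2$ that meets none of the lines $z+\mathbb Rv_i$, $z\in\{-1,0,1\}^2$. Summing the bounds of Lemma 4.5 gives $\|U\|_{L^\infty(\mathbb R^2)}\lesssim1$ and $\|U\|_{C^2(B)}\lesssim1$.

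The function $\mathscr Gf-U$ solves the homogeneous equation in $\Omega$. By (2.1), it is $O(e^{-\alpha/(4\varepsilon)})$ on $(0,\frac34)^2$. Interior elliptic estimates on discs of radius comparable to $\varepsilon$ bound its second derivatives on $B$ by $C\varepsilon^{-2}e^{-\alpha/(4\varepsilon)}\lesssim1$.

**Step 6: the case $c=0$.** The constants in Steps 1–5 stay bounded as $c\downarrow0$. For fixed $\varepsilon$, the solutions converge in $L^2(\Omega)$ to the solution with $c=0$, by coercivity. Both assertions of Proposition 3.4 pass to this limit. ∎

## 5. Conclusion and Future Directions

For DeepONets with a one-hidden-layer ReLU trunk, we have determined the best approximation error in one dimension up to constants. On the square with constant coefficients, the optimal rate in the width is again $W^{-2}$, uniformly in $\varepsilon$ and without compatibility conditions. The spectral term there is determined up to a power of $\kappa$. The lower bound in $W$ concerns this architecture only; deeper networks can converge faster [5, 13].

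Several questions remain open. We do not know the optimal exponent for $d\ge3$, or the optimal maximum-norm rate for $d=2$. A variable convection field can bend the interior layer, which our argument does not cover. We have also not studied the size of the weights or whether training finds such networks.

## 6. Appendix

### 6.1. Proof of Lemma 2.2

A solution of $-\varepsilon z'+bz=h$ satisfies $z=z(1)E+Th$, where

$$
E(x)=e^{-\frac1\varepsilon\int_x^1b},\qquad Th(x)=\frac1\varepsilon\int_x^1e^{-\frac1\varepsilon\int_x^yb}\,h(y)\,dy .
$$

Put $E_\alpha=e^{-\alpha(1-x)/\varepsilon}$. Then $E\le E_\alpha$, $\|E\|_{L^1}\gtrsim\varepsilon$ and $TE_\alpha\le E_\alpha/\varepsilon$. Also $\|Th\|_{L^q}\le\|h\|_{L^q}/\alpha$ for $q=1,\infty$.

First take $z=u'$ and $h=f-cu$, so that $\|h\|_{L^1}\lesssim\|f\|_{L^2}$. From $\int_0^1z=0$ we get $|z(1)|\,\|E\|_{L^1}\le\|h\|_{L^1}/\alpha$. Hence

$$
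\|u\|_\infty\le\|z\|_{L^1}\lesssim\|f\|_{L^2},\qquad|u'(1)|\lesssim\|f\|_{L^2}/\varepsilon .
$$

The bound on $u'$ follows.

Next take $z=u''$ and $h=f'-(b'+c)u'-c'u$. The equation gives $|z(1)|\lesssim\varepsilon^{-2}\|f\|_\infty$, and $|h|\lesssim\|f\|_{C^1}(1+E_\alpha/\varepsilon)$. This yields the bound on $u''$.

For the last claim we may assume $k\ne0$. Put

$$
q=\frac1{b-2\pi\mathrm i\varepsilon k},\qquad v_0(x)=\int_0^xq(y)e^{2\pi\mathrm iky}dy .
$$

Then $|q|\lesssim(1+\varepsilon|k|)^{-1}$ and $|q'|\lesssim(1+\varepsilon|k|)^{-2}$. Integration by parts gives $\|v_0\|_\infty\lesssim\omega_\varepsilon(|k|)$. Moreover,

$$
-\varepsilon v_0''+bv_0'=(1-\varepsilon q')e^{2\pi\mathrm ikx},\qquad\varepsilon|q'|\lesssim\omega_\varepsilon(|k|).
$$

So $v=v_0-xv_0(1)$ vanishes at both ends, and both $v$ and $\mathcal Lv-e^{2\pi\mathrm ikx}$ are $O(\omega_\varepsilon(|k|))$. Apply the first bound of the lemma to $v-\mathscr G(e^{2\pi\mathrm ikx})$. ∎

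### 6.2. Proof of Lemma 4.1

Normalise $\|\phi\|_{C^{M_0}}=1$ and write $\langle y\rangle=1+|y|$. The zero network handles the case $W+1\le N$. It therefore suffices to prove the bound $(N/W)^2$ for $W\ge1$.

*A univariate estimate.* Suppose that $|h^{(k)}(y)|\le\langle y\rangle^{-d-6}$ for $k\le2$, and that the moments of $h$ of order less than $d$ vanish. We claim that for each integer $\nu\ge0$ there is a univariate $h_\nu\in\Sigma_\nu$ whose error $e=h-h_\nu$ satisfies

$$
\int_{\mathbb R}(1+|\eta|^{-1})^{d-1}|\hat e(\eta)|^2d\eta\lesssim(\nu+1)^{-4}. \tag{6.1}
$$

It is enough to arrange that $|e|\lesssim(\nu+1)^{-2}\langle y\rangle^{-d-2}$ and that the moments of $e$ of order less than $d$ vanish. Indeed, then $|\hat e(\eta)|\lesssim(\nu+1)^{-2}|\eta|^d$, which handles $|\eta|\le1$. Plancherel's theorem handles $|\eta|>1$.

For $\nu<3d+5$ take $h_\nu=0$. Otherwise let $r=\lfloor(\nu-3d-1)/2\rfloor\ge2$. Interpolate $h$ linearly at the points $\pm y_i$, where $y_i=i/(r-i)$ and $0\le i<r$. Continue linearly to the value zero at $\pm r$, and by zero beyond. We have

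$$
y_{i+1}-y_i\le2\langle y_i\rangle^2/r,\qquad\langle y_{i+1}\rangle\le2\langle y_i\rangle,\qquad\langle y_{r-1}\rangle=r .
$$

So the error is $O(r^{-2}\langle y\rangle^{-d-2})$ on $\mathbb R$, and its moments of order less than $d$ are $O(r^{-2})$.

Remove these moments with a combination of the unit hat functions centred at $1,\dots,d$. Their moment matrix is invertible, because the $k$th moment is a monic polynomial of degree $k$ in the centre. In total we use at most $2r+1+3d\le\nu$ neurons. This proves (6.1).

*An exact ridge expansion.* Write $x=(t,s)\in\mathbb R\times\mathbb R^{d-1}$. Then $\phi=\sum_{\lambda\in2^{\mathbb Z}}\phi_\lambda$ in $L^2$, where $\phi_\lambda=\psi(-\mathrm i\partial_t/\lambda)\phi$.

Take the Fourier transform of $\phi$ in $t$ at the frequency $\lambda\eta$, with $\frac12\le|\eta|\le2$. Expand it in a Fourier series in $s$ on the centred box with sides $2\pi R_i/|\eta|$. This box contains $\prod_i[-R_i,R_i]$, and hence the support in $s$. Writing $j/R=(j_i/R_i)_i$, we obtain on $\Omega_R$

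$$
\phi_\lambda(t,s)=\sum_{j\in\mathbb Z^{d-1}}h_{\lambda j}\big(\lambda t+(j/R)\cdot s\big),
$$

where

$$
h_{\lambda j}(y)=\frac\lambda{(2\pi)^dN}\int|\eta|^{d-1}\psi(\eta)\,\hat\phi(\lambda\eta,\eta j/R)\,e^{\mathrm i\eta y}d\eta .
$$

These functions are real, and all their moments vanish. If $M_0$ is large enough, integration by parts in $\eta$ gives

$$
|h_{\lambda j}^{(k)}(y)|\lesssim\frac\lambda N\langle\lambda\rangle^{-2}\langle j/R\rangle^{-3d}\langle y\rangle^{-d-6},\qquad k\le2. \tag{6.2}
$$

*Almost orthogonality.* For univariate functions $e_j$, Plancherel's theorem in $t$ gives

$$
\begin{aligned}
\Big\|\sum_je_j(\lambda t+(j/R)\cdot s)\Big\|_{L^2(\Omega_R)}^2
&=\frac N{2\pi\lambda}\int_{\mathbb R}\int_{[-1,1]^{d-1}}\Big|\sum_j\hat e_j(\eta)e^{\mathrm i\eta j\cdot y}\Big|^2dy\,d\eta\\
&\le\frac N{2\pi\lambda}\sum_j\int_{\mathbb R}\Big(2+\frac{2\pi}{|\eta|}\Big)^{d-1}|\hat e_j(\eta)|^2d\eta .
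\end{aligned} \tag{6.3}
$$

For the inequality, cover $[-1,1]$ by whole periods of length $2\pi/|\eta|$ and use Parseval's identity.

*Distribution of the neurons.* Put $q_\lambda=\min\{\lambda,1/\lambda\}^{1/8}$ and

$$
\nu_{\lambda j}=\big\lfloor c_0\,(W/N)\,q_\lambda\langle j/R\rangle^{-d}\big\rfloor .
$$

Since $\sum_j\langle j/R\rangle^{-d}\lesssim N$, a small constant $c_0=c_0(d)$ ensures $\sum_{\lambda,j}\nu_{\lambda j}\le W$. Approximate $h_{\lambda j}$ with $\nu_{\lambda j}$ neurons. By (6.1)–(6.3), the squared error for $\phi_\lambda$ is at most a constant times

$$
\frac N\lambda\cdot\frac{\lambda^2}{N^2}\langle\lambda\rangle^{-4}q_\lambda^{-4}\Big(\frac NW\Big)^4\sum_j\langle j/R\rangle^{-2d}\lesssim\lambda\langle\lambda\rangle^{-4}q_\lambda^{-4}\Big(\frac NW\Big)^4 .
$$

The square roots are summable over $\lambda\in2^{\mathbb Z}$, with sum $O((N/W)^2)$. ∎

### 6.3. Proof of Lemma 4.5

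Let $(\eta,\zeta)$ be the frequencies dual to $(t_i,s_i)$. The transform $\hat V$ is a product of three factors: $\widehat{g_1^{z_1}}(\xi_1)$, $\widehat{g_2^{z_2}}(\xi_2)$ and $1/P(\xi)$.

On the support of $\hat V_{i\lambda}$ we have $|v_j\cdot\xi|\asymp\lambda$ for $j\ne i$. In particular, $|P|\gtrsim\lambda(1+\varepsilon\lambda)$ there when $i\ne3$. By (2.3), the two factors other than the $i$th are thus smooth on the scale $\lambda$. Hence

$$
H\hat V_{i\lambda}=\frac{\omega_\varepsilon(\lambda)}\lambda\,G(\eta/\lambda,\zeta/\lambda)\int q(\eta,s)e^{-\mathrm i\zeta s}ds, \tag{6.4}
$$

where $G$ has bounded derivatives and is supported in the support of $\psi(|\xi|)\chi_i(\xi)$.

For $i=1,2$, the function $q$ is $q(\eta,s)=g_i^{z_i}(s)$. For $i=3$, it is $q=(1+\varepsilon\lambda)q_0$, where $q_0$ is the Green's function of $-\varepsilon\partial_s^2+|b|\partial_s+\varepsilon\eta^2+c$ on the line. Explicitly,

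$$
q_0(\eta,s)=\frac{e^{-\vartheta_\pm|s|}}D\quad(\pm s>0),\qquad D=\sqrt{|b|^2+4\varepsilon(\varepsilon\eta^2+c)},
$$

with

$$
\vartheta_+=\frac{2(\varepsilon\eta^2+c)}{D+|b|},\qquad\vartheta_-=\frac{D+|b|}{2\varepsilon}.
$$

Consider the positive functions $y(\eta)$ that satisfy $|y^{(j)}|\le C_j|\eta|^{-j}y$ for all $j$. This class contains $\eta^2$ and the positive constants. It is closed under sums, products and fixed real powers. So it contains $1/D$ and $\vartheta_\pm$, with constants independent of $\varepsilon$ and $c$. Also $D\asymp1+\varepsilon\lambda$ for $|\eta|\asymp\lambda$.

For $i=3$ we have $\frac14\le|\eta|\le2$ on the support of $G$. Since $y^re^{-y}$ is bounded for $y\ge0$, it follows that

$$
|\partial_\eta^j\partial_S^k\,[q(\lambda\eta,S/\lambda)]|\lesssim|S|^{-k}\qquad(S\ne0) \tag{6.5}
$$

for these $\eta$. For $i=1,2$, the same bound holds for all $\eta$ by (2.3).

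Let $\check G$ be the inverse Fourier transform of $G$ in its second variable. It is compactly supported in $\eta$ and has bounded Schwartz seminorms. Inverting (6.4) gives the asserted formula with

$$
\Phi(T,S)=\frac1{2\pi}\iint e^{\mathrm i\eta T}\,\check G(\eta,S-S')\,q(\lambda\eta,S'/\lambda)\,dS'd\eta . \tag{6.6}
$$

Differentiating in $T$, or multiplying by $T$ and integrating by parts in $\eta$, produces finite sums of integrals of the same kind. It therefore suffices to show $|\partial_S^k\Phi|\lesssim(1+|S|)^{-k}$.

For $|S|\le1$, put the derivatives on $\check G$. At a point $S_0$ with $|S_0|>1$, split $q$ by a smooth cutoff on the scale $|S_0|$. One part is supported in $|S'|\le|S_0|/2$ and the other in $|S'|\ge|S_0|/4$. In the first part, put the derivatives on $\check G$ and use its decay. In the second, put them on the truncated $q$ and use (6.5). Both parts are $O(|S_0|^{-k})$, so $\Phi$ is a profile.

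Finally, each derivative of $H(-\mathrm i\nabla)V_0$ has Fourier transform $G/P$, where $G$ has bounded derivatives and is supported in $|\xi|\le2$. It is therefore given by (6.6) in the coordinates $(t_3,s_3)$, with $\lambda=1$ and $q=q_0$. It is bounded because $0<q_0\le1/|b|$. No estimate above uses a positive lower bound on $c$. ∎
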